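# Signature Table Systems and Row Multiplicity Profiles

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The row multiplicities of a function on all subsets of its inputs give the alphabet sizes of every irreducible signature table system which computes it. This paper asks which lists of multiplicities can occur. Three rules are proved which extend Ashenhurst's theorem to all multiplicities. For binary-valued functions of a fixed number of essential inputs with arbitrary finite alphabets, these rules are shown to be the only restrictions, up to a polynomial change in each entry. All homogeneous linear inequalities among the logarithms of the multiplicities are then found. An integer list is realized exactly if it satisfies them with a constant margin and its least entry exceeds a constant times the logarithm of its greatest, the constants depending on the number of inputs. Finally, for binary inputs taken in random order, the possible exponential growth rates of the alphabets along a chain of tables are characterized.**

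## I. Introduction

The designer of a tree of lookup tables must decide which inputs to combine and how many symbols to allow for each combination. Such trees were used for game playing by Samuel [2] and analyzed by Biermann, Fairfield, and Beres [1]. The latter showed that the alphabet needed by a table is the number of distinct rows in a matrix associated with the inputs below it. When the tree is unknown, their procedure builds this matrix for every subset of the inputs. One may wonder how the resulting numbers are related and whether some can be predicted from others.

The classical result is that of Ashenhurst [3], which concerns overlapping sets with two distinct rows each (see also Karp [4]). The same numbers are now used to measure ordered decision diagrams (Wegener [5]), their tree-shaped relatives (Bova and Szeider [6], Capelli *et al.* [7]), and read-once programs (Li and McKenzie [8]). Their possible joint values do not appear to have been described. The corresponding question for matrix ranks was studied by Cadney *et al.* [9], and its four-party linear inequalities were completed by Song *et al.* [10]. For the projection volumes of a body, the linear inequalities were found by Bollobás and Thomason [12] and proved complete by Leader, Ranđelović, and Räty [13].

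This paper will answer the question for row multiplicities. With the number of inputs fixed and their alphabets unrestricted, the possible lists will be characterized up to a polynomial, however much their entries differ in size. Much finer results, including exact realizations, will be given when no entry is logarithmically small compared with the others. These results will then be applied to the search for a schema, and a last section will treat long chains of tables with binary inputs.

## II. Row Multiplicity Profiles and Their Three Rules

Let $f$ have arguments $x_1,\dots,x_n$ with finite nonempty alphabets, where $n\ge2$, and let $A=\{1,\dots,n\}$. Call $f$ *binary-valued* if its outputs lie in $\{0,1\}$. This places no restriction on the input alphabets. All logarithms have base two.

For $S\subseteq A$, the matrix $M(f,S)$ has a row for each assignment to $S$, a column for each assignment to $A-S$, and the values of $f$ as entries. Two assignments to $S$ are *equivalent* if their rows agree. The *row multiplicity* $\mu(S)=\mu_f(S)$ is the number of distinct rows. Thus $\mu(\emptyset)=1$, and $\mu(A)$ is the number of values of $f$. The remaining sets will be called *proper*, and the list of their multiplicities is the *profile* of $f$.

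A *schema* is a tree of blank tables with one leaf for each input. By Theorem 1 of [1], in any schema computing $f$, a table with the inputs $S$ below it needs $\mu(S)$ output symbols, and these sizes suffice at all tables simultaneously. The profile therefore gives the cost of $f$ in every schema at once.

*Theorem 1:* Let $f$ be any function, let $S,T\subseteq A$, and put $p=\mu(S)$ and $q=\mu(T)$.

a) $\mu(S\cup T)\le pq$. If $f$ depends on a variable in $S\cap T$, then
$$\mu(S\cup T)\le(p-1)(q-1)+1.$$

b) $\mu(S\cap T)\le p^{q-1}$.

c) $\mu(S-T)\le p^{q}$. If $f$ depends on a variable in $T-S$, then $\mu(S-T)\le p^{q-1}$.

Proofs of all theorems and corollaries appear in the Appendix. Suppose $f$ depends on all its variables, $S$ and $T$ meet with neither containing the other, and $p=q=2$. Then all three bounds equal two, which is Ashenhurst's theorem for unions, intersections, and differences.

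The refined bound in a) is attained for all $p,q\ge2$. Give $x_1$ and $x_3$ alphabets of sizes $p-1$ and $q-1$, let $x_2$ be a bit, and let $f=1$ exactly when $x_2=1$ and $x_4$ is the pair $(x_1,x_3)$. The sets $\{1,2\}$, $\{2,3\}$, and $\{1,2,3\}$ then have multiplicities $p$, $q$, and $(p-1)(q-1)+1$.

Each rule combines only two sets, and one might expect further restrictions involving many sets. Up to a polynomial there are none, even when the rules are taken in their crude forms.

*Theorem 2:* Let real numbers $m(S)$ be given with $m(\emptyset)=1$, $m(A)=2$, and $m(S)\ge2$ for proper $S$. Suppose that for all $S,T\subseteq A$,
$$m(S\cup T)\le m(S)m(T),\qquad m(S\cap T)\le m(S)^{m(T)},\qquad m(S-T)\le m(S)^{m(T)}. \tag{1}$$
Then there is a binary-valued $f$, on suitable finite alphabets, such that for all $S$,
$$m(S)\le\mu_f(S)\le m(S)^{5n+1}.$$

By Theorem 1, the multiplicities of every binary-valued function depending on all its inputs meet these hypotheses. The error at $S$ is bounded in terms of $m(S)$ and $n$ alone, so a small prescribed alphabet stays small however large the others are. Since $\lceil\log\mu(S)\rceil$ is the deterministic one-way communication cost from $S$ to $A-S$, the two theorems also describe the possible costs of all partitions together, within a factor $O(n)$.

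## III. Realizing a Prescribed Profile

A finer description begins by giving the rows names. Order each input alphabet, order assignments lexicographically, and let $L_S$ consist of the least member of each equivalence class on $S$.

As an illustration, the function of Fig. 7 in [1] is $1\oplus x_4\oplus\bar x_2(x_1\oplus x_3)$. Here
$$L_{\{1,2\}}=\{00,01,10\},\qquad L_{\{1,2,3\}}=\{000,001\},\qquad L_{\{1,2,4\}}=\{000,001,010,011\}.$$
Deleting the last digit from a name in either of the latter two lists gives a name in the first list.

In general, a *colored complex* is a collection of finite sets $L_S$ of assignments, one for each $S\subseteq A$, such that the restriction of a member of $L_U$ to any $S\subseteq U$ belongs to $L_S$. The sizes $|L_S|$ are its *flag numbers* (Björner, Frankl, and Stanley [14]).

A *fractional cover* of $U$ assigns weights $\alpha_S\ge0$ to the nonempty subsets of $U$ so that $\sum_{S\ni i}\alpha_S\ge1$ for each $i\in U$. It is *strict* if $\alpha_U=0$.

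*Theorem 3:* The row multiplicities of any function are the flag numbers of a colored complex. For every fractional cover of a set $U$,
$$\mu(U)\le\prod_S\mu(S)^{\alpha_S}. \tag{2}$$

The second statement follows from the first by Shearer's entropy argument [11]. The next theorem gives an exact converse under two margins.

*Theorem 4:* For each $n$ there is a constant $C\ge1$ with the following property. Let positive integers $m(S)$ be given on the proper sets, with maximum $H$. Suppose that

1. $m(S)\ge C\log 2H$ for every proper $S$, and
2. $m(U)\le\prod_S(m(S)/C)^{\alpha_S}$ for every strict fractional cover of every proper $U$.

Then $m$ is exactly the profile of a binary-valued function.

The logarithm in the first condition cannot be replaced by a function of smaller order, because Theorem 1c) gives $\mu(A-S)\ge\log\mu(S)$ for binary-valued functions.

*Corollary 1:* Let $c_S$ be real exponents on the proper sets. The inequality $\prod_S\mu(S)^{c_S}\ge1$ holds for all binary-valued functions of $n$ inputs if and only if it follows from $\mu\ge1$ and the inequalities (2) on proper sets.

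The difficulty in realizing a profile is to distinguish many rows on one set without creating many on the sets which cross it. A small example shows the device used. Let $x_1,x_2$ be words of $t$ bits, and let $x_3,x_4$ be addresses between $1$ and $2t$. The output is one when the addresses agree and the addressed bit of $x_1x_2$ is one. Then $\mu(\{1\})=\mu(\{2\})=2^t$ and $\mu(\{1,2\})=4^t$. Every set containing an address has at most $2t+1$ rows.

The same device approximates an arbitrary complex, with no margin in (2).

*Theorem 5:* For each $n$ there is a constant $C$ with the following property. Let a colored complex have flag numbers $m(S)\le H$, where $H\ge1$, and let $0<\epsilon\le1$. Then some binary-valued $f$ satisfies, for all proper $S$,
$$m(S)\le\mu_f(S)\le(1+\epsilon)^n m(S)+C(\epsilon^{-1}\log 2H)^n.$$

Consider, for fixed $n$, a sequence of lists whose least entry grows faster than the $n$th power of the logarithm of the greatest. Theorems 3 and 5 say that it is entrywise asymptotic to a sequence of profiles if and only if it is entrywise asymptotic to a sequence of lists of flag numbers.

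Some error is unavoidable. With $n\ge4$, take a $p\times1\times q$ array of assignments to $\{1,2,3\}$, all their restrictions, and one extra value of $x_2$. The flag numbers on $\{1,2\}$, $\{2,3\}$, $\{2\}$, and $\{1,2,3\}$ are $p$, $q$, $2$, and $pq$. Theorem 1a) forbids these when $p,q\ge2$.

## IV. Toward the Choice of a Schema

Suppose the matrices for a family $\mathcal S$ of proper sets have been examined, and each has at most $k$ distinct rows. Let $W(k)$ be the supremum of $\mu_f(U)$ over binary-valued functions with this property, where $U$ is a given proper set. There are just three kinds of behavior.

*Corollary 2:* Fix $n$, $\mathcal S$, and $U$, and let $k\ge2$ be an integer.

a) If $U$ is a union of members of $\mathcal S$, then $W(k)=\Theta(k^\rho)$ as $k\to\infty$. Here $\rho$ is the least total weight of a fractional cover of $U$ by the members of $\mathcal S$ contained in $U$.

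b) If $U$ is a Boolean combination of members of $\mathcal S$ but is not such a union, then $k-1\le\log W(k)\le nk^{|\mathcal S|}$.

c) Otherwise $W(k)$ is infinite.

For example, let $n=4$ and let $\mathcal S$ consist of the three pairs within $\{1,2,3\}$. A table combining all three inputs needs on the order of $k^{3/2}$ symbols in the worst case. A table reading $x_1$ alone may need exponentially many.

Theorem 4 also shows that the multiplicities can vary independently over a considerable range. This gives a precise sense in which the exhaustive search of [1] is hard to avoid.

*Corollary 3:* Let $K$ be a sufficiently large integer in terms of $n$.

a) Every list of integers between $K$ and $K^{1+1/n}$ is the profile of a binary-valued function.

b) Let $4$ divide $n$. Suppose a deterministic procedure sees only the input alphabets and the row multiplicities it requests. If it decides whether $f$ has a system of two-input tables with at most $K$ output symbols each, then it requests at least $\frac12\binom n{n/2}$ multiplicities in the worst case.

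Part b) makes no claim about small $K$ or about procedures which inspect the rows themselves.

## V. A Chain of Tables with Binary Inputs

The preceding constructions use large input alphabets. Suppose now that the inputs are $n$ bits, entered one at a time into a chain of tables in a uniformly random order. The alphabet needed after $j$ inputs is $\mu(S)$ for a random $j$-element set $S$. This is also the width at that level of the smallest ordered binary decision diagram which skips no variable. Let $\sigma_f(j)$ be the mean of $\log\mu_f(S)/j$, the number of bits retained per bit read.

*Theorem 6:* Every $f:\{0,1\}^n\to\{0,1\}$ satisfies
$$1\ge\sigma_f(1)\ge\sigma_f(2)\ge\cdots\ge\sigma_f(n)\ge0.$$
Conversely, let $\sigma:(0,1)\to[0,1]$ be nonincreasing. There are functions $f_n:\{0,1\}^n\to\{0,1\}$ such that, at every continuity point $\alpha$ of $\sigma$,
$$\frac{\log\mu_{f_n}(S)}{|S|}\longrightarrow\sigma(\alpha)$$
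in probability, where $S$ is uniform among the sets of size $\lfloor\alpha n\rfloor$.

The alphabet sizes are then $2^{\alpha\sigma(\alpha)n+o(n)}$. They may rise and fall by exponential factors any prescribed number of times along the chain, even though the order is random.

## VI. Conclusion

The row multiplicities of a function obey three rules concerning unions, intersections, and differences. For a fixed number of essential inputs with unrestricted finite alphabets, these rules characterize the profiles of binary-valued functions up to a polynomial. When the entries are all large compared with a power of the logarithm of the greatest, profiles are asymptotically the flag numbers of colored complexes. The best exponent in Theorem 2 has not been determined. An exact description of the profiles outside the margins of Theorem 4 also remains open.

## Appendix

*Proof of Theorem 1:* Write an input as $(a,b,c,d)$, where the parts are assignments to $S-T$, $S\cap T$, $T-S$, and the remaining variables. Let $[ab]$, $[bc]$, and $F(a,b,c)$ denote rows of $M(f,S)$, $M(f,T)$, and $M(f,S\cup T)$. Replacing $ab$ or $bc$ by an equivalent assignment leaves $F$ unchanged.

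a) Fix a value $\beta$ of $b$. Let $P$ be the set of rows $[a\beta]$ and $Q$ the set of rows $[\beta c]$, with sizes $p_0$ and $q_0$. There is an array $G$ on $P\times Q$ with $F(a,\beta,c)=G([a\beta],[\beta c])$.

If $[ab]\in P$ or $[bc]\in Q$, then $F(a,b,c)$ is an entry of $G$. A value which is not an entry can therefore be written as $F(a,b,c)$ with $ab$ a fixed representative of a row outside $P$. It is determined by that row and by $[bc]$, which lies outside $Q$. Hence
$$\mu(S\cup T)\le p_0q_0+(p-p_0)(q-q_0)\le pq. \tag{3}$$

Now suppose $f$ depends on a variable in $S\cap T$. Choose $\beta$ so that $F(a_0,\beta,c_0)\ne F(a_0,\gamma,c_0)$ for some $a_0,\gamma,c_0$. In particular $p,q\ge2$.

First assume $p_0<p$ and $q_0<q$. The middle expression of (3) is affine in each of $p_0,q_0$, so it is greatest at a corner of $[1,p-1]\times[1,q-1]$. The corner values are $(p-1)(q-1)+1$ and $p+q-2$. The former exceeds the latter by $(p-2)(q-2)\ge0$, which gives the bound.

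Otherwise we may assume by symmetry that $p_0=p$, so every value of $F$ is an entry of $G$. Put $u=[a_0\beta]$ and $u'=[a_0\gamma]$, which are distinct. The entry $G(u',[\beta c])=F(a_0,\gamma,c)$ is determined by $[\gamma c]$, and it equals $G(u,[\gamma c])$ whenever $[\gamma c]\in Q$. Thus line $u'$ of $G$ contains at most $q-q_0$ values absent from line $u$. If $q_0<q$, then
$$\mu(S\cup T)\le(p-1)q_0+q-q_0\le(p-1)(q-1)+1.$$

Finally let $p_0=p$ and $q_0=q$. Every value on line $u'$ occurs on line $u$. Symmetrically, every value on line $v'=[\gamma c_0]$ occurs on the different line $v=[\beta c_0]$. Delete lines $u'$ and $v'$, leaving $(p-1)(q-1)$ entries, and consider a value which has disappeared. It occurred off line $u'$, hence on line $v'$, hence on line $v$. It must therefore be $G(u',v)$. So at most one value has disappeared.

b) Choose at most $q-1$ columns $(a_j,d_j)$ which distinguish the $q$ different rows of $M(f,T)$. This is possible because each new column can be chosen to split a class not yet resolved. Associate with $b$ the list of rows $[a_jb]$. If $b$ and $b'$ have the same list, then for every $c$ the rows $[bc]$ and $[b'c]$ agree on the chosen columns and so are equal. Thus $b$ and $b'$ are equivalent. There are at most $p^{q-1}$ lists. (A similar choice of columns is used for ranks in [9].)

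c) Choose representatives $b_jc_j$ of the $q$ classes on $T$, and associate with $a$ the list of rows $[ab_j]$. Suppose $a$ and $a'$ have the same list. If $bc$ is equivalent to $b_jc_j$, then
$$f(a,b,c,d)=f(a,b_j,c_j,d)=f(a',b_j,c_j,d)=f(a',b,c,d).$$
Thus $a$ and $a'$ are equivalent, and there are at most $p^q$ classes. If $f$ depends on a variable in $T-S$, two representatives can be chosen with the same $b_j$, leaving at most $p^{q-1}$ lists. ∎

*Adding functions:* For binary-valued $g$, let $\nu_g(S)$ count the distinct nonzero rows of $M(g,S)$. Let $\mathcal V$ be the set of all vectors $\nu_g$, indexed by the proper sets. The following construction parallels the orthogonal sum of [9].

*Lemma 1:* The set $\mathcal V$ contains zero and is closed under addition. If $\nu\in\mathcal V$, then the list $1+\nu(S)$ is the profile of a binary-valued function.

*Proof:* The zero function gives the zero vector. Given $g$ and $g'$, give each variable the disjoint union of its two alphabets. Use $g$ when all letters come from the first alphabets, $g'$ when all come from the second, and zero otherwise. For proper $S$, the nonzero rows are those of $g$ and $g'$ extended by zeros. The two kinds have disjoint supports, so the counts add. For the last statement, add to every alphabet a letter which forces the output zero. This supplies a zero row without changing $\nu$. ∎

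*Proof of Theorem 2:* Put $\ell=\log m$. For $i\ne v$, let $\lambda(i,v)\ge1$ be the least value of $\ell(T)$ over sets $T$ containing exactly one of $i,v$. Fix a proper set $U$. For $i\in U$ and $S\ni i$, put
$$\lambda_i(S)=\max_{v\in S-U}\lambda(i,v).$$
Here and below an empty maximum is zero.

We first show that some $i\in U$ satisfies
$$\ell(U)\le n\,\ell(S)\,2^{n\lambda_i(S)}\qquad\text{for all }S\ni i. \tag{4}$$
Suppose instead that each $i\in U$ has a set $S$ violating (4). For each $v\in S-U$, take a set $T$ attaining $\lambda(i,v)$. Starting from $S$, intersect with each such $T$ which contains $i$ and subtract each which does not. By (1), each step multiplies $\ell$ by at most $2^{\lambda_i(S)}$. The resulting set $S_i$ satisfies $i\in S_i\subseteq U$ and $\ell(S_i)<\ell(U)/n$. The sets $S_i$ have union $U$, contradicting the first rule in (1).

Fix $i$ satisfying (4). Put $e=\lceil\log\ell(U)\rceil$, so that $\ell(U)\le2^e<2\ell(U)$. For $v\notin U$, put
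$$e_v=\min\{e,\lceil2n\lambda(i,v)\rceil\}.$$
Taking $S=A$ in (4) gives $\ell(U)\le n2^{n\lambda_i(A)}\le2^{2n\lambda_i(A)}$. Hence $e_v=e$ for some $v\notin U$.

Define $g_U$ as follows. The variable $x_i$ ranges over all maps $\{0,1\}^e\to\{0,1\}$. Each $x_v$ with $v\notin U$ ranges over the strings of $e_v$ bits. The other variables have one letter each. The output is one exactly when all the strings are prefixes of a common $w\in\{0,1\}^e$ with $x_i(w)=1$. One of the strings has full length, so distinct maps give distinct rows on $U$. Thus
$$\nu_{g_U}(U)=2^{2^e}-1\ge m(U)-1. \tag{5}$$

Now let $S$ be any proper set, and put
$$s=\max_{v\in S-U}e_v,\qquad t=\max_{v\notin S\cup U}e_v.$$
Then $\max(s,t)=e$. In an assignment to $S$ with a nonzero row, all strings are prefixes of one string $z$ of length $s$. Also $e_v\le2n\ell(S)+1$ whenever $S$ contains exactly one of $i,v$.

If $i\notin S$, the row is determined by $z$, and $s\le2n\ell(S)+1$.

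If $i\in S$, then $t\le2n\ell(S)+1$. The row is determined by the first $\min(s,t)$ bits of $z$, which suffice to check the outside strings, and by the $2^{e-s}$ values of the map $y\mapsto x_i(zy)$. We claim that $2^{e-s}\le2n\ell(S)$. This is clear when $s=e$. When $s<e$ we have $s\ge n\lambda_i(S)$, and the claim follows from (4) and $2^e<2\ell(U)$.

In both cases $\nu_{g_U}(S)\le2m(S)^{4n}$. Lemma 1 gives $f$ with $\mu_f(S)=1+\sum_U\nu_{g_U}(S)$ on proper sets. By (5),
$$m(S)\le\mu_f(S)\le2^{n+1}m(S)^{4n}\le m(S)^{5n+1}.$$
The function is nonconstant, so the bounds also hold at $A$, and they are trivial at $\emptyset$. ∎

*Proof of Theorem 3:* Let $L_S$ be the sets of least representatives. Take $x\in L_U$ and $S\subseteq U$. If $x_S\notin L_S$, replace it within $x$ by a smaller equivalent assignment. The new assignment is equivalent to $x$, and it is smaller at the first position where the two differ. This contradicts $x\in L_U$, so the $L_S$ form a complex.

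Now choose $X$ uniformly from $L_U$. Let $h_i\ge0$ be the entropy of $X_i$ conditional on the preceding coordinates in $U$. The chain rule gives $\sum_{i\in U}h_i=\log\mu(U)$. Conditioning cannot increase entropy, so $\sum_{i\in S}h_i$ is at most the entropy of $X_S$, which is at most $\log|L_S|$. Multiplying by $\alpha_S$ and summing gives (2). ∎

*Realizing boxes:* A *box* on a proper set $U$ is a product of finite nonempty sets of letters, one *side* for each $i\in U$. A family of boxes *generates* the complex consisting of their members and all restrictions of those members.

*Lemma 2:* Suppose a complex is generated by $b$ boxes whose sides have size at most $H$, where $H\ge1$. Then some binary-valued $g$ satisfies, for all proper $S$,
$$|L_S|\le\nu_g(S)\le|L_S|+nb\log2H.$$

*Proof:* Number the letters of each side of each box with $\lceil\log H\rceil$ bits. For each box, side, and bit position, add the subbox on which that bit is one, if it is nonempty. The enlarged family generates the same complex and has at most $nb\log2H$ boxes.

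For any two members of $L_S$, some box now has a projection on $S$ containing exactly one of them. Indeed, take an original box whose projection contains the first. If it also contains the second, use a bit in which the two differ.

Give each box a name, and add all the names to every alphabet as new letters. Let $g(x)=1$ when there is a box $B$, on a set $U$, such that $x_U\in B$ and every variable outside $U$ holds the name of $B$.

If an assignment to $S$ contains a name and has a nonzero row, that row is determined by the name, because a box is a product. This accounts for at most $nb\log2H$ rows.

An assignment $y$ without names has a nonzero row exactly when $y\in L_S$. The names appearing in the columns where its row is one are exactly those of the boxes on sets $U\supseteq S$ whose projections contain $y$. Here we use $U\ne A$. Different members of $L_S$ therefore have different rows. ∎

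*Lemma 3:* There is a constant $c=c(n)$ such that $\mathcal V$ contains every integer vector $d$ with $\min d\ge c$ and $\max d\le2\min d$.

*Proof:* We first show that every integer vector is a difference of two members of $\mathcal V$. Fix a proper $U$ and $i\in U$. Let the variables outside $U$ hold addresses in $\{1,2\}$, and give those in $U-\{i\}$ one letter each. The output is one when all addresses agree and the addressed bit of $x_i$ is one. Call this function $g$ when $x_i$ ranges over $\{10,01\}$, and $g'$ when it ranges over $\{10,01,11\}$.

If $i\in S\subseteq U$, the numbers of nonzero rows are two and three, respectively. If $S\subseteq U-\{i\}$, both are one. If $S\not\subseteq U$, each address gives one nonzero row. In both functions these two rows coincide exactly when $S$ contains $i$ and all of $A-U$. Thus $\nu_{g'}-\nu_g$ is the indicator of the sets $S$ with $i\in S\subseteq U$. Taking one such vector for each $U$ gives a system triangular under inclusion with unit diagonal. These vectors generate the integer lattice, and the assertion follows from Lemma 1.

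Next apply Lemma 2 to the single box $\{1,\dots,k\}^U$. This gives $w_U\in\mathcal V$ such that $w_U/k^{|U|}$ tends to the unit vector at $U$ as $k\to\infty$. The matrix with these normalized columns tends to the identity, and so does its inverse. Fix $k$ so large that the inverse sends every vector with entries in $[1,4]$ to a positive vector. Then every positive vector whose maximum is at most four times its minimum is a nonnegative real combination of the $w_U$.

The last step is a standard semigroup argument (compare Khovanskii [15]). Let $E$ be the finite set of integer vectors $\sum_U\theta_Uw_U$ with $0\le\theta_U<1$. Write each member of $E$ as a difference of two members of $\mathcal V$, and let $\beta$ be the sum of the subtracted vectors. Then $\beta\ge0$ and $\beta+E\subseteq\mathcal V$.

Take $c=2\max\beta+2$. For $d$ as in the statement, the entries of $d-\beta$ lie between $\frac12\min d$ and $2\min d$. Hence $d-\beta=\sum_Ua_Uw_U+r$ with nonnegative integers $a_U$ and $r\in E$. It follows that $d=\sum_Ua_Uw_U+(\beta+r)\in\mathcal V$. ∎

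*Proof of Theorem 4:* Put
$$K=\lceil\max(c,\;n^22^n\log2H)\rceil,\qquad m'(S)=m(S)-2K-1.$$
Choose $C\ge2^{2n+1}$, depending only on $n$, so large that condition 1 implies $m'(S)\ge m(S)/2$. We first build a complex with flag numbers $m'$ on the proper sets. This step is a discrete form of the box construction in [12] and [13, Lemma 12].

For proper $U$ with $|U|\ge2$, maximize $\sum_{i\in U}y_i$ subject to $y_i\ge0$ and
$$\sum_{i\in S}y_i\le\log(m(S)/C)\qquad(\emptyset\ne S\subsetneq U).$$
The right sides are nonnegative by condition 1. The dual program ranges over the strict fractional covers, so the optimum is at least $\log m(U)$ by condition 2.

Let $Q_U$ be a box with side sizes $\lceil2^{y_i}\rceil$ for an optimal $y$. It has at least $m(U)$ members, and its projection on each smaller nonempty $S$ has at most $2^nm(S)/C$ members. In particular its sides have size at most $H$. For a singleton $U$, let $Q_U$ have $m(U)$ members. Use disjoint letters for different boxes.

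Go through the proper sets in order of decreasing size. When $U$ is reached, let $h(U)$ count the distinct restrictions to $U$ of assignments already selected on larger sets. Then
$$h(U)\le2^{2n}m(U)/C\le m(U)/2\le m'(U).$$
Select the first $m'(U)-h(U)$ members of $Q_U$ in lexicographic order. The selected assignments and their restrictions have flag numbers $m'$. An initial lexicographic segment of a box is a union of at most $n$ boxes, so this complex is generated by at most $n2^n$ boxes.

Lemma 2 gives a vector $m'+r\in\mathcal V$ with $0\le r(S)\le K$. By Lemma 3, the vector $2K-r(S)$ is also in $\mathcal V$. Their sum is $m(S)-1$, and Lemma 1 completes the proof. ∎

*Proof of Corollary 1:* One direction is Theorem 3. For the other, let $h\ge0$ satisfy the logarithmic form of (2) on proper sets. A strict cover of $U$ has total weight at least $|U|/(|U|-1)\ge n/(n-1)$.

Fix $\delta>0$ and put $m_t(S)=\lceil2^{t(h(S)+\delta)}\rceil$. For large $t$, every strict cover satisfies
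$$\sum_S\alpha_S\log\frac{m_t(S)}C\ \ge\ th(U)+\frac n{n-1}(t\delta-\log C)\ \ge\ \log m_t(U).$$
Condition 1 of Theorem 4 also holds for large $t$, so $m_t$ is a profile. An inequality valid for all profiles therefore gives $\sum_Sc_S\log m_t(S)\ge0$. Divide by $t$, let $t\to\infty$, and then let $\delta\to0$. This gives $\sum_Sc_Sh(S)\ge0$. ∎

*Proof of Theorem 5:* Take the letters to be positive integers. We first compress the complex, as in [14]. For a fixed $i$, and in every $L_S$ with $i\in S$, replace each line in direction $i$ by the initial segment of the same size.

The flag numbers are unchanged, and the result is a complex. For if $i\in S\subseteq U$, each line of $L_U$ was contained in the corresponding line of $L_S$, while restrictions omitting $i$ are unaffected. Each compression which changes anything reduces the sum of all coordinates. We may therefore assume that every $L_S$ is closed under decreasing coordinates. All coordinates are then at most $H$.

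For a positive integer $t$, let $R(t)=\lfloor(1+\epsilon)^j\rfloor$, where $j\ge0$ is least with $(1+\epsilon)^j\ge t$. Then $t\le R(t)\le(1+\epsilon)t$. Since $\log(1+\epsilon)\ge\epsilon$, the function $R$ takes at most $2\epsilon^{-1}\log2H$ values for $t\le H$.

Let $L'$ be generated by the boxes $\prod_{i\in U}\{1,\dots,R(x_i)\}$, for proper $U$ and $x\in L_U$. There are at most $2^n(2\epsilon^{-1}\log2H)^{n-1}$ distinct boxes, with sides of size at most $2H$. Since $L$ is a complex, $L'_S$ is the union of the boxes arising from $x\in L_S$.

The union of the real boxes $\prod_{i\in S}(0,x_i]$ over $x\in L_S$ has volume $|L_S|$. The corresponding union for $L'_S$ contains it and lies inside its dilation by $1+\epsilon$. Thus $|L_S|\le|L'_S|\le(1+\epsilon)^n|L_S|$. Lemmas 2 and 1, applied to $L'$, give the result. ∎

*Proof of Corollary 2:* a) The upper bound is (2). By duality there are $y_i\ge0$, for $i\in U$, with total $\rho$ and with $\sum_{i\in S}y_i\le1$ for every member $S\subseteq U$ of $\mathcal S$. Apply Lemmas 2 and 1 to the box on $U$ with side sizes $\lfloor(k/2)^{y_i}\rfloor$. Every member of $\mathcal S$ has multiplicity at most $k/2+O(\log k)$, which is at most $k$ for large $k$. Also $\mu(U)\ge2^{-n}(k/2)^\rho$.

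b) Each atom of the Boolean algebra generated by $\mathcal S$ is obtained from $A$ by $|\mathcal S|$ intersections or subtractions. By Theorem 1, the logarithm of its multiplicity is at most $k^{|\mathcal S|}$. Since $U$ is a union of at most $n$ atoms, the upper bound follows.

For the lower bound, choose $i\in U$ lying in no member of $\mathcal S$ contained in $U$. Let $x_i$ be a word of $k-1$ bits, and let every variable outside $U$ hold an address in this word. Output one when the addresses agree and the addressed bit is one. Members of $\mathcal S$ inside $U$ have one row, and the others have at most $k$. But $\mu(U)=2^{k-1}$.

c) Some atom contains both an $i\in U$ and a $v\notin U$. The test $x_i=x_v$ has multiplicity at most two on every member of $\mathcal S$. Its multiplicity on $U$ is the size of the common alphabet, which is arbitrary. ∎

*Proof of Corollary 3:* a) A strict cover has total weight at least $n/(n-1)$, and $(K/C)^{n/(n-1)}\ge K^{1+1/n}$ for large $K$. Condition 1 also holds for large $K$, so Theorem 4 applies.

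b) Let $f_0$ have multiplicity $K+1$ when $n/3\le|S|<2n/3$, and $K$ on all other proper sets. For each complementary pair $U,A-U$ of size $n/2$, let $f_U$ have the same profile except for the value $K$ on these two sets. These functions exist by a). Duplicating letters does not change a profile, so we may give them all the same input alphabets.

Every tree of two-input tables has a table with $n/3\le|S|<2n/3$, found by descending from the root into the larger child. Thus the answer for $f_0$ is no. The answer for $f_U$ is yes: split $A$ into $U$ and $A-U$, split each of these in half, and continue arbitrarily. The run on $f_0$ must therefore request a member of each of the $\frac12\binom n{n/2}$ pairs. ∎

*Proof of Theorem 6:* Apply (2) to a set of size $j+1$, giving weight $1/j$ to each of its $j$-element subsets. Averaging gives $\sigma_f(j+1)\le\sigma_f(j)$. The outer bounds follow from $1\le\mu(S)\le2^{|S|}$.

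For the converse, let $n$ be large and put $s=\lceil\sqrt{\log n}\rceil$ and $t=\lceil\log n\rceil\le s^2$. For $k=1,\dots,s$, put
$$\tau_k=\max\bigl(1/s,\ \sup\{\alpha:\sigma(\alpha)\ge k/s\}\bigr),\qquad q_k=\lceil\tau_k^{-s}\rceil,$$
where an empty supremum is zero. There will be $s$ blocks of data bits, each with a $t$-bit address. Each address bit of block $k$ is represented by its own $q_k$ disjoint groups of $s$ control bits. This grouping is borrowed from the tribes function of Ben-Or and Linial [16].

The number $z$ of control bits is at most $ts^{s+2}=n^{o(1)}$. Divide the other $n-z$ bits as evenly as possible among the data blocks. Each block has fewer than $2^t$ bits, and its unused addresses read as zero.

Let $f_n$ be zero if two groups representing the same address bit have different parities. Otherwise each address bit is the common parity of its groups, and $f_n$ is the OR of the $s$ addressed data bits.

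Given $S$, call a block *hidden* if none of its control groups lies inside $S$. Call it *open* if each of its address bits has a group inside $S$. Let $D_0$ count the data bits of $S$ in hidden blocks, and let $D_1$ count those in blocks which are not open. We claim that
$$D_0\le\log\mu_{f_n}(S)\le D_1+z+s. \tag{6}$$
For the upper bound, the row is determined by the $D_1$ bits, the control bits in $S$, and the addressed bit of each open block when that bit lies in $S$.

For the lower bound, vary the $D_0$ bits and set the rest of $S$ to zero. Any one of the $D_0$ bits can be read by a suitable column. Every group of a hidden block has a bit outside $S$, so the column can address the desired bit and give each other hidden block an unused address. It sets all remaining bits to zero. This proves (6).

Fix a continuity point $\alpha$ and $0<\delta<\min(\alpha,1-\alpha)$, and choose $S$ at random. Reveal which control bits belong to $S$, one at a time. Each conditional probability is $\alpha+O(z/n)$. Their joint law is therefore within $O(z^2/n)=o(1)$ in total variation of independent selection with probability $\alpha$.

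Under independent selection, a block with $\tau_k\ge\alpha+\delta$ fails to be hidden with probability at most
$$tq_k\alpha^s\le2t\left(\frac{\alpha}{\alpha+\delta}\right)^s.$$
A block with $\tau_k\le\alpha-\delta$ fails to be open with probability at most
$$t(1-\alpha^s)^{q_k}\le t\exp\left(-\left(\frac{\alpha}{\alpha-\delta}\right)^s\right).$$
Since $t\le s^2$, the sum of these probabilities over all blocks tends to zero.

At least $\lfloor s\sigma(\alpha+\delta)\rfloor$ blocks have $\tau_k\ge\alpha+\delta$. Once $1/s\le\alpha-\delta$, at most $s\sigma(\alpha-\delta)$ blocks have $\tau_k>\alpha-\delta$. By Chebyshev's inequality, $S$ meets a given set $V$ of variables in $\alpha|V|+o(n)$ elements with probability tending to one. Apply this to the data bits in each of these two collections of blocks. Then (6) gives, with probability tending to one,
$$\sigma(\alpha+\delta)-o(1)\le\frac{\log\mu_{f_n}(S)}{|S|}\le\sigma(\alpha-\delta)+o(1).$$
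Letting $\delta\to0$ completes the proof. ∎

## References

[1] A. W. Biermann, J. R. C. Fairfield, and T. R. Beres, "Signature table systems and learning," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-12, pp. 635–648, 1982.

[2] A. L. Samuel, "Some studies in machine learning using the game of checkers II. Recent progress," *IBM J. Res. Develop.*, vol. 11, pp. 601–617, 1967.

[3] R. L. Ashenhurst, "The decomposition of switching functions," *Ann. Comput. Laboratory Harvard Univ.*, vol. 29, pp. 74–116, 1959.

[4] R. M. Karp, "Functional decomposition and switching circuit design," *J. Soc. Industrial Applied Math.*, vol. 11, pp. 291–335, 1963.

[5] I. Wegener, *Branching Programs and Binary Decision Diagrams*. Philadelphia: SIAM, 2000.

[6] S. Bova and S. Szeider, "Circuit treewidth, sentential decision, and query compilation," in *Proc. ACM Symp. Principles of Database Systems*, 2017.

[7] F. Capelli, Y. Choi, S. Mengel, M. Muñoz, and G. Van den Broeck, "A canonical generalization of OBDD," arXiv:2604.05537, 2026.

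[8] Y. Li and P. McKenzie, "Perspective on complexity measures targetting read-once branching programs," arXiv:2305.11276, 2023.

[9] J. Cadney, M. Huber, N. Linden, and A. Winter, "Inequalities for the ranks of quantum states," arXiv:1308.0539, 2013.

[10] Z. Song, L. Chen, Y. Sun, and M. Hu, "A complete picture of the four-party linear inequalities in terms of the 0-entropy," *IEEE Trans. Inform. Theory*, vol. 69, 2023.

[11] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, pp. 23–37, 1986.

[12] B. Bollobás and A. Thomason, "Projections of bodies and hereditary properties of hypergraphs," *Bull. London Math. Soc.*, vol. 27, pp. 417–424, 1995.

[13] I. Leader, Ž. Ranđelović, and E. Räty, "Inequalities on projected volumes," arXiv:1909.12858, 2019.

[14] A. Björner, P. Frankl, and R. Stanley, "The number of faces of balanced Cohen–Macaulay complexes and a generalized Macaulay theorem," *Combinatorica*, vol. 7, pp. 23–34, 1987.

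[15] A. G. Khovanskii, "Newton polyhedron, Hilbert polynomial, and sums of finite sets," *Funct. Anal. Appl.*, vol. 26, pp. 276–281, 1992.

[16] M. Ben-Or and N. Linial, "Collective coin flipping, robust voting schemes and minima of Banzhaf values," in *Proc. 26th IEEE Symp. Foundations of Computer Science*, 1985.
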